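# Heavy-traffic analysis of the $M^X/\text{semi-Markov}/1$ queue with restarts: when the exceptional first service matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-server queue with batch Poisson arrivals, in which service times are modulated by a stationary ergodic sequence of types. The exceptional first service of each busy period restarts this sequence from its stationary law. Batch sizes and regular service times have all moments, uniformly over the types, and the first service has two. With finitely many Markovian types, a restart affects neither stability nor the heavy-traffic limit. We show that in general it affects both. For load $\rho<1$, the restarted queue is stable if and only if Loynes' supremum for the queue without restarts has a finite mean. We then identify the heavy-traffic limit for two classes of types: Gaussian fractional ARIMA sequences, with any Hermite rank of the mean service time, and absolutely regular sequences that satisfy a limit theorem and moment bounds. The limit is the *stationary-excess distribution* of the limit without restarts. Within these classes the restart is therefore invisible exactly when the input has a Brownian scaling limit. For Gaussian types and Hurst index $H>1/2$, the idle probability is of order $(1-\rho)^{H/(1-H)}$ instead of $1-\rho$.

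## 1 Introduction

A server that has been idle often does not resume where it stopped. A machine is set up again, a new connection is opened, or a driver reaches an empty intersection and meets a new stretch of the priority stream. A natural model gives the first customer of a busy period an exceptional service time, as in Welch [19] and Yeo [20], and lets the service process start afresh afterwards. When successive service times are dependent, this restart erases memory. Busy periods are long in heavy traffic, so one expects the erasure to be negligible there.

Abhishek, Boon and Núñez-Queija [2], building on [1], confirmed this for semi-Markov services with finitely many types. They found that the stability condition is $\rho<1$ and that the scaled queue length has an exponential limit, whatever happens at the first service. In this paper we allow a general type space and ask how far this insensitivity extends.

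It turns out to be a property of the exponential distribution. Let $V$ be the heavy-traffic limit without restarts. For the two classes of types named in the abstract, we prove that the limit with restarts has density

$$\frac{\mathbb P(V>u)}{\mathbb E V},\qquad u>0. \tag{1.1}$$

This is the law of $V$ only if $V$ is exponential. Two further results hold for arbitrary stationary ergodic types, under the moment conditions of Section 2. Theorem 1 gives the exact stability condition for $\rho<1$, and the idle probability up to constants. Theorem 3(i) shows that the restart changes the limit whenever the input has a scaling limit of index $H>1/2$ with matching moment bounds. Intuitively, busy periods tend to end when the past predicts short services. The restart discards this forecast, and under long memory the forecast would have remained useful for a long time.

Without restarts, the theory goes back to Loynes [11] and Kingman [10]. For long-memory input, the limit is typically the fractional Brownian storage of Norros [14]; see Dębicki and Mandjes [6]. With restarts there is no representation as a supremum, and one has to study a long-memory walk for as long as it stays positive. This is the subject of persistence theory. Molchan [12] found the persistence exponent of fractional Brownian motion. Aurzada, Guillotin-Plantard and Pène [3] compared persistence probabilities with expected maxima by counting records, an idea that we use in Section 3. Bounds for Hermite processes are in [4]. Sharp asymptotics for fractional Brownian motion were obtained recently by Mönch [13] and by Hashorva and Novikov [9], using Gaussian conditioning. Our walks have a drift and are not Gaussian, and their limits need not be Gaussian either, so we use a different argument. We know of no earlier version of (1.1) or of the stability criterion.

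Section 2 describes the model. Section 3 analyzes the stationary queue length at a fixed load, including a special case in which the analogue of (1.1) is exact. Section 4 derives the heavy-traffic limit, and Section 5 gives examples.

## 2 Model description

Batches arrive according to a Poisson process of rate $\lambda$. Their sizes are independent copies of $B\ge1$. The types $(J_n)_{n\in\mathbb Z}$ form a stationary ergodic sequence in a Polish space. Given the types, the service times $G_n\ge0$ are independent, and the law of $G_n$ depends only on $J_n$. Services are independent of arrivals. Every stationary sequence is a function of the Markov chain formed by its past, so this is a semi-Markov service process on a general state space.

The first customer of a busy period has service time $G^*$. The following customers have service times $G_1,G_2,\dots$, independent of $G^*$. Each busy period uses a new independent copy of $(G^*,G_1,G_2,\dots)$. In the finite model of [2], one takes a pair of consecutive states as the type, and our restart is the choice $\tilde G^*_{ij}(s)=\mathbb E[e^{-sG^*}]\pi_j$.

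Write $g(j)=\mathbb E[G_0\mid J_0=j]$ and $\mu=\mathbb EG_0>0$. Throughout we assume that

$$\mathbb EB^p<\infty,\qquad \sup_j\mathbb E[G_0^p\mid J_0=j]<\infty\quad\text{for all }p,\qquad 0<\mathbb E(G^*)^2<\infty, \tag{2.1}$$

and that $\rho=\lambda\mu\mathbb EB<1$. Put $\varepsilon=1-\rho$. Only $\lambda$ will vary. Positive constants $c,C$ do not depend on $\lambda$ as long as $\rho$ is bounded away from zero.

Let $A_n$ and $A^*$ be the numbers of customers arriving during $G_n$ and $G^*$. Set

$$\zeta_n=A_n-1,\qquad Y_k=\zeta_1+\dots+\zeta_k,\qquad I=B+A^*-1,\qquad a_x=\mathbb P(I=x).$$

By (2.1), $\mathbb EI^2\le C$ and $\mathbb P(I\ge1)\ge c$. The successive departures of a busy period leave behind $I+Y_0,I+Y_1,\dots,I+Y_\tau$ customers, where $\tau=\min\{k\ge0:I+Y_k=0\}$.

We call the queue *stable* if $\mathbb E\tau<\infty$. By the renewal-reward theorem, the stationary queue length $X$ at departure epochs then satisfies

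$$\mathbb P(X=0)=\frac1{1+\mathbb E\tau},\qquad \mathbb P(X=y)=\frac{U(y)}{1+\mathbb E\tau}\quad(y\ge1), \tag{2.2}$$

where $U(y)=\sum_{k\ge0}\mathbb P(\tau>k,\ I+Y_k=y)$. In all cases $\mathbb E\tau=\sum_{y\ge1}U(y)$.

The *ordinary queue* uses one uninterrupted sequence $(G_n)$. Its queue length at departures obeys

$$X^\circ_n=X^\circ_{n-1}+\zeta_n+B_n1_{\{X^\circ_{n-1}=0\}}, \tag{2.3}$$

with independent copies $B_n$ of $B$. We introduce the reversed walk, its passage times and Loynes' supremum:

$$R_k=\zeta_0+\zeta_{-1}+\dots+\zeta_{1-k},\qquad T_y=\min\{k:R_k\ge y\},\qquad W=\sup_{k\ge0}R_k .$$

Here $R_0=0$, and $W<\infty$ almost surely because $\rho<1$. For single arrivals, $(X_n^\circ-1)^+$ satisfies Lindley's recursion with increments $\zeta_n$, so its stationary law is that of $W$.

## 3 Stationary queue length analysis

We first express $U$ through the reversed walk and derive the stability condition. We then solve a special case exactly, and finally pass to arrival and arbitrary epochs.

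### 3.1 Departure epochs

For integers $x,y\ge1$, define

$$N_x(y)=\#\{0\le k<T_y:R_k=y-x\},\qquad \varphi(y)=\sum_{x\ge1}a_xN_x(y).$$

By stationarity, $(Y_k-Y_{k-i})_{0\le i\le k}$ has the law of $(R_i)_{0\le i\le k}$. This classical time reversal turns the event $\{x+Y_j\ge1\text{ for }j\le k,\ x+Y_k=y\}$ into $\{k<T_y,\ R_k=y-x\}$. Hence

$$U(y)=\mathbb E\varphi(y). \tag{3.1}$$

The Poisson arrivals alone give a bound on $N_x(y)$, however the service times behave.

**Lemma 1.** *There is a constant $C$, depending only on the law of $B$, such that*

$$\mathbb EN_x(y)\le Cx\,\mathbb P(W\ge y-x),\qquad \mathbb EN_x(y)^2\le Cx^2 .$$

*Proof.* Condition on all service times, so that $R$ has independent increments. We claim that, for every sequence of service times, the expected number of visits to $0$ before $T=T_x$ is at most $Cx$. The first assertion then follows from the Markov property at the first visit to $y-x$, which can occur only if $W\ge y-x$. The second follows by applying the Markov property at every visit.

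Let $\Pi_t(j)$ be the probability that $j$ customers arrive in time $t$, with $\Pi_t(j)=0$ for $j<0$. Let $t_k$ be the total service time of the first $k$ steps. Then $p_k(z)=\mathbb P(R_k=z,\ k<T)$ satisfies

$$p_k(z)=\Pi_{t_k}(z+k)-\mathbb E\big[\Pi_{t_k-t_T}(z+k-T-R_T);\ T\le k\big].$$

Fix $\nu$ with $\mathbb P(B=\nu)>0$ and put $\Delta f(z)=f(z)-2f(z+\nu x)+f(z+2\nu x)$. Since $p_k$ vanishes on $[x,\infty)$, we have $p_k(0)=\Delta p_k(0)$. As $k$ varies, $k-T-R_T$ takes each value at most once. Therefore

$$\sum_{k\ge0}p_k(0)\le2\sum_{j\in\mathbb Z}\sup_t|\Delta\Pi_t(j)|. \tag{3.2}$$

The characteristic function of $\Pi_t$ has modulus at most $\exp\{-\lambda t\,\mathbb P(B=\nu)(1-\cos\nu\vartheta)\}$. Also $|1-e^{i\nu x\vartheta}|\le x|1-e^{i\nu\vartheta}|$. Fourier inversion gives

$$\Pi_t(j)\le C(\lambda t)^{-1/2},\qquad |\Delta\Pi_t(j)|\le Cx^2(\lambda t)^{-3/2}.$$

If $j\ge1$ and $\lambda t\le j/(2\mathbb EB)$, the fourth central moment shows that the probability of at least $j$ arrivals is at most $Cj^{-2}$. Thus, for $j\ge1$,

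$$\sup_t\Pi_t(j)\le Cj^{-1/2},\qquad \sup_t|\Delta\Pi_t(j)|\le Cx^2j^{-3/2}.$$

In (3.2), use the first bound (and $\Pi_t(0)\le1$) for $j\le x^2$, and the second for $j>x^2$. Each part is at most $Cx$. ∎

Together with (3.1), the lemma gives

$$U(y)\le C\sum_{x\ge1}xa_x\,\mathbb P(W+x\ge y). \tag{3.3}$$

Summing over $y$ yields $\mathbb E\tau\le C(1+\mathbb EW)$.

For the reverse inequality we count records. Given the types, the increments of $R$ are independent and have uniformly bounded fifth moments. Decomposing according to the last position before $T_y$, we obtain for integers $K,z\ge1$

$$\sum_{y=1}^z\mathbb P(T_y<\infty,\ R_{T_y}\ge y+K)\le C\sum_{y=1}^z\sum_{x\ge1}\frac{\mathbb EN_x(y)}{(x+K)^5}\le\frac C{K^2}\big(\mathbb E[W\wedge z]+1\big).$$

Fix $K$ with $C/K^2\le1/2$. Let $\mathcal R$ be the number of strict ascending records of $R$. Each record equals $R_{T_y}$ for at most $K$ levels $y$ with $R_{T_y}<y+K$. Consequently

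$$K\,\mathbb E\mathcal R\ge\tfrac12\big(\mathbb E[W\wedge z]-1\big).$$

On the other hand, time reversal gives

$$\mathbb E\tau\ge\mathbb P(I\ge1)\sum_{k\ge0}\mathbb P\Big(\min_{j\le k}Y_j\ge0\Big)=\mathbb P(I\ge1)\sum_{k\ge0}\mathbb P\Big(R_k=\max_{i\le k}R_i\Big)\ge c\,\mathbb E\mathcal R .$$

Letting $z\to\infty$, we have proved the following.

**Theorem 1.** *Assume (2.1) and $\rho<1$. For every stationary ergodic type sequence, the queue with restarts is stable if and only if $\mathbb EW<\infty$. In that case*

$$\frac c{1+\mathbb EW}\le\mathbb P(X=0)\le\sup_{y\ge0}\mathbb P(X=y)\le\frac C{1+\mathbb EW}.$$

### 3.2 Special case: a residual first service

In this subsection only, we let the first service depend on the later ones. Take $B\equiv1$, and let each busy period enter a fresh service process at a time-stationary point. That is, for measurable $F\ge0$,

$$\mathbb EF(G^*,G_1,G_2,\dots)=\frac1\mu\,\mathbb E\int_0^{G_0}F(t,G_1,G_2,\dots)\,dt, \tag{3.4}$$

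where the right side refers to the stationary sequence. Formula (2.2) remains valid.

The integral $\lambda\int_0^{G_0}e^{-\lambda t}(\lambda t)^x/x!\,dt$ is the conditional probability that $A_0\ge x+1$. So, for every event $\mathcal C$ determined by $(\zeta_k)_{k\ge1}$, the probability of $\{I=x\}\cap\mathcal C$ is $\rho^{-1}$ times the stationary probability of $\{\zeta_0\ge x\}\cap\mathcal C$. Hence

$$U(y)=\frac1\rho\sum_{k\ge0}\mathbb P\Big(\max_{0\le j\le k}(Y_k-Y_j)<y\le Y_k+\zeta_0\Big)=\frac1\rho\sum_{k\ge0}\mathbb P(T_y=k+1)=\frac{\mathbb P(W\ge y)}\rho .$$

The stationary ordinary queue has $\mathbb P(X^\circ>0)=\rho$, and $\mathbb P(X^\circ>y)=\mathbb P(W\ge y)$ for $y\ge1$. Substitution in (2.2) gives an exact solution.

**Theorem 2.** *For single arrivals, stationary ergodic types, $\rho<1$ and the first service (3.4), the queue with restarts is stable if and only if $\mathbb EX^\circ<\infty$. In that case*

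$$\mathbb P(X=y)=\frac{\mathbb P(X^\circ>y)}{\mathbb EX^\circ},\qquad y=0,1,2,\dots$$

### 3.3 Arrival and arbitrary epochs

If the service times are revealed in advance, the length of a busy cycle is a stopping time for the arrival process. By Wald's identity its mean is $(1+\mathbb E\tau)/(\lambda\mathbb EB)$. Stability is therefore equivalent to a finite mean cycle length.

In the stable case, level crossing and PASTA apply as in [1, 2]. The queue length $X^{\rm arb}$ at an arbitrary time, or at a batch arrival, satisfies

$$\mathbb Ez^X=\mathbb Ez^{X^{\rm arb}}\,\frac{1-\mathbb Ez^B}{(1-z)\mathbb EB}.$$

In particular, the idle probability is $\mathbb EB\cdot\mathbb P(X=0)$, and $X$ and $X^{\rm arb}$ have the same heavy-traffic limits.

## 4 Heavy-traffic analysis

We return to an arbitrary independent first service and let $\rho\uparrow1$, with $\rho\ge1/2$ throughout. The main step is to show that $\varphi(y)$, averaged over many levels, is a deterministic constant below $W$ and vanishes above $W$. The conclusion is stated in Theorem 3.

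### 4.1 Assumptions and scaling

Put $S_n=\sum_{k=0}^{n-1}(g(J_{-k})-\mu)$. Our basic assumption is a limit theorem for these sums.

**(L)** There is a positive sequence $\sigma(n)$, regularly varying with index $H\in[1/2,1)$ and with $\sigma(n)/\sqrt n$ nondecreasing, such that $\|S_n\|_p\le C_p\sigma(n)$ for all $p$. The finite-dimensional distributions of $S_{\lfloor nt\rfloor}/\sigma(n)$ converge to those of a process $Z^0$. Either $\sigma(n)=\sqrt n$, or $\sigma(n)/\sqrt n\to\infty$ and $Z^0(1)$ is nondegenerate.

We identify the limit for two classes of types.

**(M)** Assumption (L) holds and the types are absolutely regular, that is, their $\beta$-mixing coefficients $\beta(k)$ tend to zero. Finite irreducible aperiodic Markov chains are an example.

**(G)** The types are standard Gaussian variables $J_n=\sum_{i\ge0}\psi_i\eta_{n-i}$, where the $\eta_i$ are independent standard Gaussian variables and

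$$\psi(z)=\sum_{i\ge0}\psi_iz^i=(1-z)^{-d}\Psi(z),\qquad 0<d<1/2 .$$

The function $\Psi$ is analytic and has no zeros in a neighborhood of the closed unit disc.

Class (G) contains the causal invertible fractional ARIMA sequences with long memory. The service-time law may be any measurable function of the type, subject to (2.1). The $j$th differences of $\psi_i$ are $O(i^{d-1-j})$, and $\operatorname{Cov}(J_0,J_k)\sim ck^{2d-1}$. Let $q$ be the Hermite rank of $g-\mu$, that is, the index of its first nonzero Hermite coefficient. Put $q=\infty$ if $g$ is almost everywhere constant.

**Lemma 2.** *Assumption (G) implies (L), with the following scalings and limits.*

| Case | $\sigma(n)$ | $Z^0$ |
|---|---|---|
| $q(1-2d)<1$ | $n^H$ with $H=1-q(\tfrac12-d)$ | nonzero multiple of the Hermite process of order $q$ |
| $q(1-2d)=1$ | $\sqrt{n\log(1+n)}$ | nondegenerate Brownian motion |
| $q(1-2d)>1$ | $\sqrt n$ | Brownian motion, possibly zero |

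*Proof.* Convergence of the finite-dimensional distributions holds for every square-integrable function of rank $q$ of a stationary Gaussian sequence with these covariance asymptotics. The first case is due to Dobrushin and Major [7] and Taqqu [18], and the other two to Breuer and Major [5].

Moment bounds of the required kind go back to Taqqu [17]; here is a proof for bounded $g$. We may assume $q<\infty$. Fix $p>2$ and put $\alpha=1/(p-1)$. Let $f$ be the spectral density of the types, normalized to have mean one. The sequence $(J_{jk})_k$ has spectral density $j^{-1}\sum_{i=0}^{j-1}f((\vartheta+2\pi i)/j)$. Every truncation $f\wedge K$ is continuous, so for some large $j$ these Riemann sums are at least $1-\alpha$ for all $\vartheta$.

We may thus write $J_{jk}=\sqrt{1-\alpha}\,\eta'_k+\sqrt\alpha\,\xi'_k$, where $\eta'$ is Gaussian white noise and $\xi'$ is an independent stationary standard Gaussian sequence. Given $\xi'$, the terms of $\sum_{k=1}^n(g(J_{jk})-\mu)$ are independent and bounded. The sum is therefore within $C_p\sqrt n$ of its conditional mean in $L^p$.

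That conditional mean is the image of $\sum_{k=1}^n(g(\xi'_k)-\mu)$ under the Ornstein–Uhlenbeck operator with correlation $\sqrt\alpha$. By Nelson's hypercontractive inequality [15], this operator is a contraction from $L^2$ to $L^p$. The $L^p$ norm of the conditional mean is thus at most

$$C\Big(\sum_{k,l=1}^n|\operatorname{Cov}(\xi'_k,\xi'_l)|^q\Big)^{1/2}\le C_p\sigma(n).$$

Adding the $j$ residue classes completes the proof. ∎

Write $\bar R_k=R_k+\varepsilon k$. From now on, $n=n_\varepsilon$ is the least positive integer with $\sigma(n)\le\varepsilon n$, and

$$b=\varepsilon n .$$

Then $b\sim\sigma(n)\ge c\sqrt n$. If $\sigma(k)=k^H$, then $b\sim\varepsilon^{-H/(1-H)}$. We will often use that $\sigma(\ell)/\sigma(L)\le(\ell/L)^{1/2}$ for $\ell\le L$.

The next lemma is the standard heavy-traffic analysis of Loynes' supremum.

**Lemma 3.** *Assume (L). For all $p$ and $L$,*

$$\Big\|\max_{k\le L}|\bar R_k|\Big\|_p\le C_p\sigma(L). \tag{4.1}$$

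*As $L\to\infty$ and $\varepsilon\to0$, the process $\bar R_{\lfloor Lt\rfloor}/\sigma(L)$ converges weakly to a continuous, centered, nondegenerate process $Z$ with stationary increments and $\|Z(t)\|_p\le C_pt^H$. Moreover, $W/b$ converges in distribution, with all moments, to*

$$V=\sup_{t\ge0}\,(Z(t)-t),$$

*where $0<\mathbb EV<\infty$, and*

$$\lim_{K\to\infty}\limsup_{\varepsilon\to0}\mathbb P\Big(\sup_{k\ge Kn}R_k\ge0\Big)=0. \tag{4.2}$$

*Proof.* We have $\bar R_k=\lambda\mathbb EB\cdot S_k+D_k$. Given the types, $D_k$ is a sum of independent centered terms with uniformly bounded moments. Hence $\|D_k\|_p\le C_p\sqrt k$ and $\|\bar R_k\|_p\le C_p\sigma(k)$. Dyadic chaining with $p>2$ gives (4.1) and tightness.

If $\sigma(k)/\sqrt k\to\infty$, then $D$ is negligible and $Z=Z^0$. Otherwise, the ergodic theorem shows that the average conditional variance of the terms of $D$ converges to a positive constant. Lindeberg's theorem, applied conditionally on the types, shows that $Z$ is $Z^0$ plus an independent nondegenerate Brownian motion. The stated properties of $Z$ follow by passing to the limit, as does its self-similarity of index $H$. Self-similarity gives $\mathbb P(Z(t)>t)>0$ for small $t$, so $\mathbb EV>0$.

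Fix $H'\in(H,1)$. Regular variation gives $\sigma(\lceil Kn\rceil)\le CK^{H'}b$ for $K\ge1$. Applying (4.1) on the intervals $[2^iKn,2^{i+1}Kn]$, $i\ge0$, bounds the probability in (4.2) by $C_pK^{-p(1-H')}$. Including the interval $[0,Kn]$ gives the same bound for $\mathbb P(W>Kb)$. The remaining assertions follow from the convergence of $R_{\lfloor nt\rfloor}/b$ to $Z(t)-t$ on compact intervals. ∎

### 4.2 The walk after a stopping time

Under long memory, the increments after a passage time are not approximately independent of the past. We need less. At a suitable time scale, and after a short gap in which the walk moves little, every likely pattern of increments should keep a probability bounded away from zero.

**Lemma 4.** *Assume (M) or (G). There is a filtration $(\mathcal F_k)$, to which $R$ is adapted, with the following property. Given $\delta,\theta,p_0\in(0,1)$, there are an integer $m\ge1$ and a number $p_1>0$ such that the statement below holds for all large integers $M$, all integers $\bar s$ large enough in terms of $M$, and all $\rho\in[1/2,1)$.*

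*For any two stopping times there is an integer $s\in[\bar s-2M,\bar s-M)$ that works for both, in the following sense. Let $T$ be either of them, and put $L=2^s$ and $\ell=2^{s-m}$. On $\{T<2^{\bar s}\}$, outside an event in $\mathcal F_T$ of probability at most $\delta$,*

$$\mathbb P\Big(\max_{i\le\ell}|\bar R_{T+i}-\bar R_T|\le\theta\sigma(L),\ \ (R_{T+\ell+i}-R_{T+\ell})_{i\le L/2}\in\mathcal C\ \Big|\ \mathcal F_T\Big)\ge p_1 \tag{4.3}$$

*for every set $\mathcal C$ with $\mathbb P((R_i)_{i\le L/2}\in\mathcal C)\ge p_0$.*

The essential point is that $p_1$ does not depend on $M$.

*Proof under (M).* Let $\mathcal F_k$ be generated by the types and increments of the first $k$ steps of $R$. The sequence of pairs (type, increment) has mixing coefficients at most $\beta(\cdot)$. By (4.1), choose $m$ such that

$$\mathbb P\Big(\max_{i\le\ell}|\bar R_i|>\theta\sigma(L)/2\Big)\le p_0/4 .$$

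Take $s=\bar s-2M$ and $\ell'=2^{-m'}\ell$ with $m'\ge1$. Let $T^+$ be the least multiple of $\ell'$ that is at least $T+\ell'$. Then $T^+\le T+2\ell'\le T+\ell$.

Consider the event that $\bar R$ oscillates by more than $\theta\sigma(L)/2$ on some interval of length $2\ell'$ starting before $2^{\bar s}$. By (4.1) with $p=4$, its probability is at most $C\theta^{-4}2^{2M-m-m'}$. This is as small as we wish if $m'$ is large.

Next consider the total variation distance between the stationary law and the conditional law, given $\mathcal F_T$, of the increments after $T^+$. On $\{T^+=t\}$ we have $T\le t-\ell'$. Summing over $t$, the expectation of this distance on $\{T<2^{\bar s}\}$ is at most $(2^{2M+m+m'}+2)\beta(\ell')$. This tends to zero as $\bar s\to\infty$.

By Markov's inequality, outside an event of probability $\delta$, both this distance and the conditional probability of a large oscillation are at most $p_0/4$. Then (4.3) holds with $p_1=p_0/4$. ∎

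*Proof under (G).* We show that at all times simultaneously, the past has a bounded influence at most scales. Arguments of this kind are familiar for the Gaussian free field; see Gwynne and Miller [8].

A stationary Gaussian sequence is reversible. We may therefore represent the type of the $k$th step of $R$ as $\sum_{i\ge0}\psi_i\eta_{k-i}$, with a new white noise $\eta$. Let $\mathcal F_k$ be generated by $(\eta_i)_{i\le k}$ and $(R_i)_{i\le k}$. The type of step $k+i$ is

$$\sum_{l=0}^{i-1}\psi_l\eta_{k+i-l}+f^{(k)}_i,\qquad f^{(k)}_i=\sum_{l\ge0}\psi_{i+l}\eta_{k-l}.$$

So the conditional law of the increments after time $k$ depends only on the forecast $f^{(k)}$. We denote this law by $Q_{f^{(k)}}$.

*Step 1: the energy of a forecast.* For integers $0\le r<s$, let $\chi$ be one on $[2^r,2^s]$, zero outside $(2^{r-1},2^{s+1})$, and linear in between. Put $v_i=\chi(i)f_i^{(k)}$ for $i\ge1$, and $v_i=0$ otherwise. The function $1/\psi$ is bounded and analytic in the disc. Hence there is a sequence $e\in\ell^2$, supported on $i\ge1$, with $\psi*e=v$. Define the $\mathcal F_k$-measurable variable

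$$\mathcal E_{r,s}(k)=\|e\|_2^2 .$$

For an integer $t\ge0$, take the dyadic interval of length $2^t$ containing $k$, together with its left neighbor. Let $\omega_t(k)$ be $2^{-t/2}$ times the largest absolute value of a sum of consecutive $\eta_i$ in this union. Doob's inequality gives $\mathbb E\omega_t(k)^2\le C$. With $\gamma=1/2-d$, we claim that

$$\mathcal E_{r,s}(k)\le C\sum_{t\ge0}2^{-\gamma\operatorname{dist}(t,[r,s])}\omega_t(k)^2. \tag{4.4}$$

Summation by parts gives

$$f_i^{(k)}=\sum_{l\ge1}(\psi_{i+l-1}-\psi_{i+l})(\eta_k+\dots+\eta_{k-l+1}).$$

Group the indices $l$ dyadically and use the bounds on the first two differences of $\psi_i$. Since $|\chi(i+1)-\chi(i)|\le C/i$, we obtain for $i\ge1$

$$|v_i|+i|v_{i+1}-v_i|\le Ci^{d-1/2}\alpha_i,\qquad \alpha_i=\sum_{t\ge0}2^{-\gamma|t-\log_2i|}\omega_t(k).$$

For $|\vartheta|\le\pi$ we have

$$|\psi(e^{i\vartheta})|^{-2}\le C|\vartheta|^{2d}\le C\sum_{j\ge1}|1-e^{ij\vartheta}|^2j^{-1-2d}.$$

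Parseval's identity therefore yields

$$\|e\|_2^2\le C\sum_{l<i}\frac{(v_i-v_l)^2}{(i-l)^{1+2d}}.$$

For pairs with $l\ge i/2$, use $|v_i-v_l|\le C(i-l)i^{d-3/2}\alpha_i$. For the other pairs, use $(v_i-v_l)^2\le2v_i^2+2v_l^2$, which bounds their total by $C\sum_{i\ge1}v_i^2i^{-2d}$. Both parts are at most $C\sum\alpha_i^2/i$, where the sum runs over $2^{r-1}<i<2^{s+2}$. The Cauchy–Schwarz inequality now gives (4.4). In particular,

$$\mathbb E\,\mathcal E_{r,s}(0)\le C_0(s-r). \tag{4.5}$$

*Step 2: most scales are good.* Put $\Omega_j(k)=\sum_{t\ge0,\,|t-\bar s|\le j}\omega_t(k)^2$ for $j\ge1$. Its square root is a seminorm of $\eta$. We have $\omega_t(k)\le2^{-t/2}\sum_{|i-k|<2^{t+1}}|\eta_i|$, so Hardy's inequality shows that this seminorm is $C$-Lipschitz for the Euclidean norm. Since $\mathbb E\Omega_j(k)\le Cj$, Gaussian concentration [16] provides a constant $C_1$ with

$$\mathbb P(\Omega_j(k)>C_1j)\le4^{-j}.$$

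As $k$ ranges over $[0,2^{\bar s})$, there are at most $2^j$ different variables $\Omega_j(k)$. Hence, with probability at least $1-2^{1-M}$,

$$\Omega_j(k)\le C_1j\qquad\text{for all }j\ge M\text{ and }0\le k<2^{\bar s}. \tag{4.6}$$

Let $\Lambda\ge3C_1$. Call $s\in[\bar s-2M,\bar s-M)$ *good for $k$* if $\sum_{|t-s|\le j}\omega_t(k)^2\le\Lambda j$ for all $j\ge1$. On (4.6), this inequality is automatic for $j\ge M$. For $j<M$ it involves only terms of $\Omega_{3M}(k)\le3C_1M$. By the weak-type Hardy–Littlewood maximal inequality on $\mathbb Z$, at most $CM/\Lambda$ scales are not good for $k$.

Choose $\Lambda$ large in terms of $\delta$, and take $M$ large. Averaging over the $M$ scales, we find one $s$ such that, for each of the two stopping times,

$$\mathbb P(T<2^{\bar s},\ s\text{ is not good for }T)\le\delta .$$

By (4.4), goodness implies the $\mathcal F_T$-measurable condition

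$$\mathcal E_{r,s}(T)\le C\Lambda(s-r)\qquad\text{for all }0\le r<s. \tag{4.7}$$

It remains to prove (4.3) under (4.7).

*Step 3: change of measure.* Let $\mathcal D$ be an event determined by the increments with indices in $(2^r,2^s]$. Let $f,f'$ be forecasts, with sequences $e,e'$ as in Step 1. On this window, replacing $f'$ by $f$ amounts to shifting the future white noise by $e-e'$. The density of that shift has second moment $\exp\|e-e'\|_2^2$. By the Cauchy–Schwarz inequality,

$$Q_f(\mathcal D)\le\exp\big(\|e\|_2^2+\|e'\|_2^2\big)\,Q_{f'}(\mathcal D)^{1/2}. \tag{4.8}$$

The stationary probability of $\mathcal D$ is $\mathbb P(\mathcal D)=\mathbb EQ_{f^{(0)}}(\mathcal D)$. By (4.5) and Markov's inequality, there is a forecast $f'$ of energy at most $2C_0(s-r)$ with $Q_{f'}(\mathcal D)\le2\mathbb P(\mathcal D)$.

If $\mathbb P(\mathcal D)\ge p_0$, then $Q_{f^{(0)}}(\mathcal D)\ge p_0/2$ with probability at least $p_0/2$. In that case there is also a forecast $f''$ of energy at most $4C_0(s-r)/p_0$ with $Q_{f''}(\mathcal D)\ge p_0/2$.

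We apply (4.8) to the pairs $(f^{(T)},f')$ and $(f'',f^{(T)})$. This gives a constant $\kappa$, depending only on $\Lambda$, $p_0$ and $\psi$, such that under (4.7)

$$Q_{f^{(T)}}(\mathcal D)\le2^{\kappa(s-r)}\mathbb P(\mathcal D)^{1/2}, \tag{4.9}$$

$$Q_{f^{(T)}}(\mathcal D)\ge2^{-\kappa(s-r)}\qquad\text{if }\mathbb P(\mathcal D)\ge p_0. \tag{4.10}$$

*Step 4: the gap.* By (4.10) with $r=s-m$, the second event in (4.3) has conditional probability at least $2^{-\kappa m}$. For $0\le r<s-m$, let

$$\mathcal D_r=\Big\{\max_{2^r<i\le2^{r+1}}|\bar R_i-\bar R_{2^r}|>\tfrac1{12}\theta\sigma(L)2^{-(s-r)/4}\Big\}.$$

By (4.1), $\mathbb P(\mathcal D_r)\le C_{p,\theta}2^{-p(s-r)/4}$. Take $p=8(2\kappa+1)$. Then (4.9) gives

$$\sum_{r<s-m}Q_{f^{(T)}}(\mathcal D_r)\le C2^{-(\kappa+1)m}.$$

By (2.1), the conditional probability that $|\bar R_{T+1}-\bar R_T|>\theta\sigma(L)/2$ is at most $CL^{-p/2}\le C2^{-(\kappa+1)m}$. If none of these events occurs after $T$, the first event in (4.3) holds.

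The constants do not depend on $m$ or $M$. For $m$ large enough, (4.3) therefore holds with $p_1=2^{-\kappa m-1}$. ∎

### 4.3 Averaging over levels

We truncate the initial queue length by setting $\hat\varphi(y)=\sum_{1\le x\le\sqrt b}a_xN_x(y)$. Lemmas 1 and 3 give

$$\mathbb E\hat\varphi(y)^2\le C,\qquad \sum_{y\ge1}\mathbb E[\varphi(y)-\hat\varphi(y)]\le C\sum_{x>\sqrt b}xa_x(\mathbb EW+x)=O(\sqrt b). \tag{4.11}$$

Define

$$\Phi_\varepsilon(u)=\frac1b\int_0^{ub}\hat\varphi(\lceil y\rceil)\,dy .$$

By (4.11), $\mathbb E\int_0^K\Phi_\varepsilon'(u)^2du\le CK$ for every $K$. The family $(\Phi_\varepsilon)$ is thus tight in $C[0,\infty)$. By lower semicontinuity of this integral, every limit point is almost surely absolutely continuous on compact intervals.

**Lemma 5.** *Assume (M) or (G), and let $(\Phi_\varepsilon,W/b)\Rightarrow(\Phi,V)$ along a sequence $\varepsilon\to0$. Then there is a deterministic $c_*\ge0$ such that, almost surely, $\Phi(u)=c_*(u\wedge V)$ for all $u\ge0$.*

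The idea is that $\Phi$ has equal left and right slopes at almost every level. The left slope is known when the walk reaches that level. By Lemma 4, the right slope can be made to resemble that of a fresh stationary walk, with probability bounded away from zero. So the slope can depend neither on the past nor on the level.

*Proof.* Since $\hat\varphi(y)=0$ for $y>W+\sqrt b$, the function $\Phi$ is constant on $[V,\infty)$. By Fubini's theorem, almost every $u>0$ belongs to the set $\mathcal U$ of points at which $\Phi$ is almost surely differentiable.

We show that there are no $u,u'\in\mathcal U$, $\alpha<\alpha'$ and $\delta>0$ with

$$\mathbb P(V>u,\ \Phi'(u)<\alpha)>4\delta,\qquad \mathbb P(V>u',\ \Phi'(u')>\alpha')>4\delta. \tag{4.12}$$

The case $u=u'$ is included. It then follows that $\Phi'(u)=c_*$ almost surely on $\{V>u\}$, with the same $c_*$ for all $u\in\mathcal U$. Absolute continuity gives the lemma.

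*Choice of scales.* Suppose that (4.12) holds, and put $\alpha_0=(\alpha+\alpha')/2$. By (4.2), choose $K$ such that $\mathbb P(\sup_{k\ge Kn}R_k\ge0)\le\delta$ for small $\varepsilon$. Let $\bar s$ be the least integer with $2^{\bar s}\ge Kn$. Since $Z(1/2)$ is centered and nondegenerate, there are $\theta,p_0\in(0,1)$ with $\mathbb P(Z(1/2)>10\theta)>2p_0$. Take $m$ and $p_1$ from Lemma 4.

Fix a large $M$. Apply Lemma 4 to $T_{\lceil ub\rceil}$ and $T_{\lceil u'b\rceil}$, which gives $L$ and $\ell$. Put

$$w=\lceil2\theta\sigma(L)\rceil,\qquad h_\varepsilon=w/b .$$

Along a subsequence, $L/n\to t\in[2^{-2M}K,2^{-M}K]$. Then $h_\varepsilon\to h=2\theta t^H$ and $\varepsilon L/\sigma(L)\to t^{1-H}$. For large $M$ and small $\varepsilon$ we therefore have $h_\varepsilon<u\wedge u'$ and, by Lemma 3,

$$\varepsilon L\le\theta\sigma(L),\qquad w\ge\sqrt b,\qquad \mathbb P(R_{L/2}\ge4w)\ge2p_0 .$$

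On the last event, the average

$$\Theta=\frac1w\sum_{3w<y\le4w}\hat\varphi(y)$$

is a function of $(R_i)_{i\le L/2}$. At least one of the sets of paths

$$\mathcal C^+=\{R_{L/2}\ge4w,\ \Theta\ge\alpha_0\},\qquad \mathcal C^-=\{R_{L/2}\ge4w,\ \Theta\le\alpha_0\}$$

has probability at least $p_0$. Along a further subsequence it is always the same one. Suppose first that it is $\mathcal C^+$, and let $T=T_{\lceil ub\rceil}$.

*The slope on the left.* The event

$$E=\{T<2^{\bar s},\ \Phi_\varepsilon(u)-\Phi_\varepsilon(u-h_\varepsilon)<\alpha h_\varepsilon\}$$

belongs to $\mathcal F_T$. By the portmanteau theorem and the choice of $K$,

$$\liminf_{\varepsilon\to0}\mathbb P(E)\ge\mathbb P\big(V>u,\ \Phi(u)-\Phi(u-h)<\alpha h\big)-\delta\ge3\delta .$$

The last inequality holds for large $M$, by (4.12) and Fatou's lemma. By Lemma 4, the event $E$ and the event in (4.3) with $\mathcal C=\mathcal C^+$ occur together with probability at least $2\delta p_1-o(1)$. We may also require $R_T\le ub+w$. This costs at most $2^{\bar s}\mathbb P(\zeta_0\ge w)=o(1)$, because $w$ is at least of order $\sqrt n$ and $\zeta_0$ has bounded moments of all orders.

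*The slope on the right.* On the resulting event, $|R_{T+i}-R_T|\le w$ for $i\le\ell$. Put $z=R_{T+\ell}$. Since $R_T$ is the maximum of $R$ up to time $T$,

$$ub-w\le z\le ub+2w,\qquad \max_{k\le T+\ell}R_k\le z+2w .$$

For $y>3w$, the variable $\hat\varphi(z+y)$ counts only visits to levels above $z+2w$, because $w\ge\sqrt b$. All these visits, and the passage of level $z+y$, take place after time $T+\ell$. Hence $\hat\varphi(z+y)$ equals $\hat\varphi(y)$ evaluated for the walk $(R_{T+\ell+i}-z)_{i\ge0}$.

The first $L/2$ steps of that walk lie in $\mathcal C^+$. With $v=(z+3w)/b\in[u,u+5h_\varepsilon]$, we get

$$\Phi_\varepsilon(v+h_\varepsilon)-\Phi_\varepsilon(v)\ge\alpha_0h_\varepsilon .$$

The portmanteau theorem for closed sets now gives

$$\mathbb P\Big(\frac{\Phi(u)-\Phi(u-h)}h\le\alpha,\ \ \max_{u\le v\le u+5h}\frac{\Phi(v+h)-\Phi(v)}h\ge\alpha_0\Big)\ge2\delta p_1. \tag{4.13}$$

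If the likely set is $\mathcal C^-$, the same argument at $u'$ gives

$$\mathbb P\Big(\frac{\Phi(u')-\Phi(u'-h)}h\ge\alpha',\ \ \min_{u'\le v\le u'+5h}\frac{\Phi(v+h)-\Phi(v)}h\le\alpha_0\Big)\ge2\delta p_1. \tag{4.14}$$

Now let $M\to\infty$. Then $h\to0$, while $p_1$ is unchanged. Since $\Phi$ is almost surely differentiable at $u$ and $u'$, and $\alpha<\alpha_0<\alpha'$, the left sides of (4.13) and (4.14) both tend to zero. This is a contradiction. ∎

### 4.4 The limit

Assume (L). Lemma 3 and Theorem 1 show that the queue is stable, that $\mathbb E\tau$ is of exact order $b$, and that $\mathbb P(X=y)\le C/b$ for all $y$. From (3.3),

$$\frac1b\sum_{y>ub}U(y)\le C\,\mathbb E(W/b-u)^++\frac Cb. \tag{4.15}$$

Hence $X/b$ is tight, and each of its limit points has a bounded density.

For $H>1/2$, the variable $V$ has no bounded density. To see this, put $\tilde Z(t)=Z(t)-t$. For every $t$, the variable $V(t)=\sup_{t'\ge t}\tilde Z(t')-\tilde Z(t)$ has the law of $V$. By the moment bounds of Lemma 3, $\tilde Z$ tends to $-\infty$ and is locally Hölder continuous of any order $H''\in(1/2,H)$. Choose $K\ge1$ such that, with probability at least $1/2$, the last visit of $\tilde Z$ to $-1$ precedes $K$ and its Hölder constant on $[0,K+1]$ is at most $K$.

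For $0<x<1$ and $1\le i\le1/x$, let $t_i$ be the last visit to $-ix$. On the above event, the intervals $[t_i,\,t_i+(x/3K)^{1/H''}]$ are disjoint, and $V(t)\le x$ on each of them. Integrating over $t\in[0,K+1]$ gives

$$\mathbb P(V\le x)\ge c\,x^{1/H''-1}. \tag{4.16}$$

The exponent is less than one, so $\mathbb P(V\le x)/x\to\infty$ as $x\downarrow0$.

Now assume (M) or (G), and take a subsequence as in Lemma 5. By (3.1) and (4.11), which also gives uniform integrability,

$$\frac1b\sum_{1\le y\le ub}U(y)\to c_*\mathbb E[u\wedge V].$$

By (4.15), $\mathbb E\tau/b\to c_*\mathbb EV$, and so $c_*>0$. The constant cancels in (2.2), which leaves $\mathbb P(X\le ub)\to\mathbb E[u\wedge V]/\mathbb EV$. This limit does not depend on the subsequence. If $G^*$ has all moments, then (3.3) gives $\sum_yy^pU(y)\le C_pb^{p+1}$ for all $p$, so all moments converge as well.

Finally, under (M) the increments of $Z^0$ over separated intervals are independent. By continuity, $Z$ is then a Brownian motion and $H=1/2$. Under (G) with $H=1/2$, it is a Brownian motion by Lemma 2. In both cases $V$ is exponential, and (1.1) is its own density. We have proved the main result.

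**Theorem 3.** *Consider the queue with restarts under (2.1), and let $\rho\uparrow1$.*

*(i) Under (L), the queue is stable and $c/b\le\mathbb P(X=0)\le C/b$. The family $X/b$ is tight. If $H>1/2$, none of its limit points has the law of $V$, or of a constant multiple of $V$.*

*(ii) Under (M) or (G), for every first-service distribution allowed by (2.1),*

$$\lim_{\rho\uparrow1}\mathbb P(X/b\le u)=\frac1{\mathbb EV}\int_0^u\mathbb P(V>v)\,dv,\qquad u\ge0 .$$

*Equivalently, for $s>0$,*

$$\lim_{\rho\uparrow1}\mathbb Ee^{-sX/b}=\frac{1-\mathbb Ee^{-sV}}{s\,\mathbb EV}.$$

*This limit is the law of $V$ if and only if $H=1/2$, and it is then exponential. If $G^*$ has all moments, then $\mathbb E(X/b)^p\to\mathbb EV^{p+1}/((p+1)\mathbb EV)$ for every $p>0$.*

**Remark 1.** Under (L), $V$ is the limit of the ordinary queue for batch arrivals too. Every stationary solution of (2.3) satisfies

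$$W\le X_0^\circ\le\sup_{k\ge1}(R_k+B_{1-k}).$$

The lower bound follows by iterating (2.3), and the upper bound by going back to the last empty state. For $0<\delta<1$, the probability that $B_{1-k}>\delta(b+\varepsilon k)$ for some $k$ is at most $Cn(\delta b)^{-4}\to0$. Outside this event, $X_0^\circ/b\le\delta+\sup_k(R_k+\delta\varepsilon k)/b$. As in Lemma 3, this bound converges in distribution to $\delta+\sup_t(Z(t)-(1-\delta)t)$. Letting $\delta\downarrow0$ gives $X^\circ/b\Rightarrow V$.

**Remark 2.** Under (G) with $H>1/2$, the server is idle for a fraction of time of order $(1-\rho)^{H/(1-H)}$. Without restarts this fraction is $1-\rho$. The restarts thus consume all but a vanishing part of the spare capacity, however short the first service is. We have determined the idle probability only up to constant factors.

**Remark 3.** The insensitivity found in [2] combines two statements: the *length* of the first service does not matter, and neither does the *change of type* that comes with it. For the restarts considered here, Theorem 3(ii) shows that the first statement survives long memory and the second does not.

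## 5 Examples

**Equal marginals, different limits.** Take Gaussian types as in (G), and two Erlang service-time distributions with different means, called fast and slow. Under rule A, customer $n$ is slow if $J_n>0$. Under rule B, the customer is slow if $|J_n|$ exceeds its median. The marginal service-time distribution is the same under both rules, but the Hermite ranks are $1$ and $2$. Lemma 2 and Theorem 3 give the following.

| Rule | $d$ | $H$ | Limit process $Z$ | Order of idle probability | Restart changes the limit |
|---|---|---|---|---|---|
| A | 0.2 | 0.7 | fractional Brownian | $(1-\rho)^{7/3}$ | yes |
| A | 0.4 | 0.9 | fractional Brownian | $(1-\rho)^{9}$ | yes |
| B | 0.2 | 0.5 | Brownian | $1-\rho$ | no |
| B | 0.4 | 0.8 | Rosenblatt | $(1-\rho)^{4}$ | yes |

**The size of the effect.** Use rule A, and let $G^*$ have all moments. By Theorem 3, $\mathbb EX/\mathbb EW$ tends to $r_H=\mathbb EV^2/(2(\mathbb EV)^2)$. This factor would be one for an exponential $V$. We show that

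$$r_H=2^{(1+o(1))/(1-H)}\qquad\text{as }H\uparrow1 .$$

Put $k=1/(1-H)$ and $\Gamma=\sup_tZ_H(t)/(1+t)$, where $Z_H$ is standard fractional Brownian motion. By self-similarity, $V$ has the law of a constant multiple of $\Gamma^k$. Hence $r_H=\frac12(\|\Gamma\|_{2k}/\|\Gamma\|_k)^{2k}$.

The largest standard deviation of $Z_H(t)/(1+t)$ is $\varsigma=H^H(1-H)^{1-H}$, which tends to one. Moreover $\Gamma\le2\sup_{j\ge0}2^{-j/k}\Gamma_j$, where the variables $\Gamma_j=2^{-jH}\sup_{t\le2^j}Z_H(t)$ have uniformly sub-Gaussian tails. A union bound shows that the median of $\Gamma$ is $O(\sqrt{\log k})$.

Let $N$ be standard Gaussian. By the Gaussian isoperimetric inequality [16], $\Gamma$ is stochastically at most its median plus $\varsigma N^+$. It is also stochastically at least $\varsigma N^+$. Since $\|N^+\|_k\sim\sqrt{k/e}$, we get $\|\Gamma\|_{2k}/\|\Gamma\|_k\to\sqrt2$, which proves the claim.

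**Instability at small load.** Let runs of slow and fast customers alternate, with independent run lengths and deterministic service times $g_{\rm slow}>g_{\rm fast}$. Fast runs are geometric. The length of a slow run exceeds $k$ with probability of order $k^{-\alpha}$, where $1<\alpha\le2$. With the class and the remaining run length as the type, this is a positive recurrent Markov chain on a countable set.

Suppose that $\lambda g_{\rm slow}\mathbb EB>1$. In stationarity, $k$ given consecutive customers are all slow with probability of order $k^{1-\alpha}$. By the law of large numbers, $\mathbb P(W\ge ck)\ge ck^{1-\alpha}$ for large $k$, so $\mathbb EW=\infty$. By Theorem 1, the queue with restarts is unstable. Yet $\rho$ can be made arbitrarily small, by taking the fast services short and the fast runs long.
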